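\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\begin{document}

\title{Simple and fair schedules for the Young Physicists' Tournament with any number of 4-rooms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In several national editions of the Young Physicists' Tournament, each of $n$ teams presents three problems of its own choice during three rounds, in rooms that hold three or four teams. Cechl\'arov\'a et al.\ characterized the instances with a simple schedule, in which no team changes its room, when at most two rooms hold four teams. They left open both feasibility with more such rooms and the complexity of fair scheduling.

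We treat an arbitrary number $c$ of rooms for four teams. A feasible schedule exists if and only if every problem is avoided by at least $c$ teams. A simple schedule exists if and only if, in addition, one explicit inequality holds for every triple of problems. To prove this, we extend Keszegh's theorem on two-coloring triples to $c$ colors and $n\ge 4c-2$ triples, a bound that is best possible for every $c\ge2$. We also show that the existence of a weakly fair, fair, or strongly fair schedule can be decided in $O(n^2)$ time, however many problems, schools, and rooms there are. The constant in this running time is far too large for practical use.
\end{abstract}

\section{Introduction}\label{sec:intro}

The International Young Physicists' Tournament (IYPT) is a competition in which high school teams present and debate their solutions to research problems. The debates are called Fights. A local tournament in Austria, Germany, Slovakia, or Switzerland has three rounds, and each team names beforehand the three problems it will present. These form its portfolio. In every round the organizers distribute the teams among rooms for three or four teams, and no problem may be presented twice in one Fight.

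\citet{CCJKM} formalized this task. Their existence theorems concern \emph{simple} schedules, in which each team stays in one room, and they cover the cases of zero, one, and two 4-rooms. For more 4-rooms, they posed the problem of characterizing the instances that have a feasible schedule. They also introduced three degrees of fairness, modeled them by integer linear programs, and left their computational complexity open.

We answer both questions and extend the existence theorems to every number of 4-rooms. Suppose that there are $n$ teams and $s$ rooms, of which $c$ are 4-rooms and the rest are 3-rooms.

\begin{itemize}
\item A feasible schedule exists if and only if each problem is missing from at least $c$ portfolios. Teams of the same school can be kept apart as well if and only if no school sends more than $s$ teams (Theorem~\ref{t_feasible}).
\item A simple schedule exists if and only if a feasible schedule exists and, for every triple $X$ of problems, the number of teams whose portfolio differs from $X$ plus the number of teams whose portfolio is disjoint from $X$ is at least $2c$ (Theorem~\ref{t_simple}).
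\item For each of the three degrees of fairness, with or without the condition on schools, one can find a schedule or decide that none exists in $O(n^2)$ time (Theorem~\ref{t_fair}). These decision problems are therefore not NP-hard unless $\mathrm P=\mathrm{NP}$. The hidden constant is absolute, but enormous.
\end{itemize}

\subsection{Related work}

\paragraph{Coloring triples.} The result of \citet{CCJKM} on two 4-rooms rests on a theorem of \citet{Keszegh}. That theorem determines when $n\ge6$ triples can be split into two classes, neither of which has a common element. For any fixed number of classes, Keszegh gave a linear-time algorithm but no characterization, and its running time hides the dependence on the number of classes. Our Theorem~\ref{t_partition} is a characterization for $c$ classes and $n\ge4c-2$ triples, with an $O(cn)$ algorithm. Its proof uses the two-class theorem as a subroutine.

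\paragraph{Edge colorings.} Distributing colors evenly at each vertex of a bipartite graph, and evening out the sizes of the color classes, are classical timetabling techniques \citep{deWerra,McDiarmid}. Theorem~\ref{t_feasible} is obtained by applying them in turn to two different graphs.

\paragraph{Decompositions and packings.} Partitions of edge sets into pieces of fixed size were studied by \citet{Alon} for matchings in graphs and by \citet{LT} for uniform hypergraphs. Our algorithm for fair schedules draws on three known ideas: sunflowers \citep{ER} and the reduction rules based on them \citep{Cygan}, the exchange argument of \citet{SS} for packing graphs, and integer programming in fixed dimension \citep{Lenstra}. In our setting every team has to be scheduled and portfolios may be repeated with very different multiplicities. We deal with this by arranging the petals of a sunflower according to the popularity of the problems.

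\paragraph{Fair competitions.} \citet{GZ} and \citet{WS} study the complexity of designing fair tournaments. There, fairness refers to the strength of the opponents, whereas here it refers to the problems that a team sees.

\subsection{Outline}

Section~\ref{s_background} explains the requirements informally, and Section~\ref{s_notation} defines them. In Section~\ref{s_graphs} we characterize the instances with feasible and with simple schedules. In Section~\ref{s_ILP} we reduce fair scheduling to an integer program of constant dimension. Section~\ref{s_conclusion} lists open questions.

\section{Background}\label{s_background}

The teams in a Fight take turns as Presenter, while the others oppose, review, or observe. Each team thus sees all problems presented in its room. A team that sees a rival present one of its own problems gains an advantage, and fairness forbids this. Strong fairness forbids seeing any problem twice.

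The international rules use as few 4-rooms as possible, which means at most two. Local organizers do not always follow them: the 2018 tournament in Ko\v sice placed 15 teams in three 4-rooms and one 3-room \citep{CCJKM}.

Table~\ref{tab_example} shows an instance with three 4-rooms. Every problem is missing from at least three portfolios, and we will see that this guarantees a feasible schedule. However, there is no simple schedule. Four teams that stay together for three rounds cannot have a common problem. Hence each room would need two of the last five teams.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Team & $t_1,\dots,t_7$ & $t_8$ & $t_9$ & $t_{10}$ & $t_{11}$ & $t_{12}$\\
\hline
Portfolio & 1,2,3 & 1,4,5 & 1,6,7 & 2,8,9 & 2,10,11 & 3,12,13\\
\hline
\end{tabular}
\caption{Twelve teams that have a feasible schedule in three 4-rooms, but no simple one.}\label{tab_example}
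\end{table}

\section{Notation and solution concepts}\label{s_notation}

We use the model of \citet{CCJKM} and write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. The set $T$ of $n$ {\bf teams} is partitioned into {\bf schools}. Each team $t$ has a {\bf portfolio} $P(t)$ of three distinct problems, and it {\bf avoids} all other problems. The {\bf degree} $d(p)$ of a problem $p$ is the number of portfolios that contain it. Problems of degree zero play no role and can be discarded.

There are $s$ {\bf rooms}, of which $c$ have size 4 and $s-c$ have size 3. Throughout, the rooms hold exactly $n$ teams, that is,
\begin{equation}\label{e_count}
n=3s+c\ge 4c .
\end{equation}
A {\bf Fight} is a pair consisting of a round $j\in[3]$ and a room. For each team $t$ and round $j$, a schedule specifies the problem $\pi_j(t)$ that $t$ presents, its room $\varphi_j(t)$, and its position $\omega_j(t)$ in the order of Presenters.

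\begin{df}\label{d_feasible}
A schedule is {\bf feasible} if
\begin{enumerate}[(i)]\itemsep0pt
\item $\{\pi_1(t),\pi_2(t),\pi_3(t)\}=P(t)$ for every team $t$;
\item the teams of each Fight present pairwise different problems;
\item the number of teams in each Fight is the size of its room;
\item the teams of a Fight of size $\ell$ take the positions $1,\dots,\ell$.
\end{enumerate}
\end{df}

\subsection{Refinements of feasibility}

\begin{df}
A feasible schedule is {\bf simple} if $\varphi_1=\varphi_2=\varphi_3$. It is {\bf non-cooperative} if no Fight contains two teams of one school. It is {\bf order fair} if $\omega_1(t),\omega_2(t),\omega_3(t)$ are distinct for every team $t$.
\end{df}

By Theorem~4 of \citet{CCJKM} and its proof, any feasible schedule can be made order fair in $O(n^{1.5})$ time by changing only the maps $\omega_j$. No other notion in this paper depends on these maps. We therefore omit them from now on. Every schedule that we construct can be made order fair at this extra cost.

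\subsection{Degrees of fairness}

\begin{df}
Round $j$ is fair if $\pi_j(t)\notin P(t')$ whenever two different teams $t,t'$ share a room in round $j$. A feasible schedule is {\bf weakly fair} if rounds 1 and 2 are fair, and {\bf fair} if all three rounds are fair. It is {\bf strongly fair} if, for every team, the sets of problems presented in its three Fights are pairwise disjoint.
\end{df}

\section{Feasible solutions via colorings}\label{s_graphs}

We will use K\H onig's theorem: the edges of a bipartite multigraph of maximum degree at most $k$ can be partitioned into $k$ matchings \citep[see][Section~5.3]{Diestel}. The usual proof by alternating paths finds the partition in time quadratic in the number of edges.

\subsection{Feasible and non-cooperative solutions}

\begin{thm}\label{t_feasible}
A feasible schedule exists if and only if every problem is avoided by at least $c$ teams. A non-cooperative schedule exists if and only if, in addition, every school has at most $s$ teams. In both cases a schedule can be found in $O(n^2)$ time.
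\end{thm}

\begin{proof}
By~\eqref{e_count}, the condition on problems says that $d(p)\le 3s$ for every $p$. It is necessary because $p$ is presented $d(p)$ times, at most once in each of the $3s$ Fights. The condition on schools is clearly necessary for non-cooperativity. It suffices to construct a non-cooperative schedule from both conditions, since the first assertion then follows by putting each team in a school of its own.

We first choose the problems for each round. Take the bipartite graph that joins each team to its three problems. Split each problem $p$ into $\lceil d(p)/3\rceil\le s$ vertices of degree at most~3. By K\H onig's theorem the edges can be partitioned into three matchings, and each of them covers every team. The $j$th matching defines $\pi_j$. Every problem is now presented at most $s$ times per round.

Next we choose the rooms for a fixed round $j$. Form a bipartite multigraph with one edge for each team $t$, joining the school of $t$ to $\pi_j(t)$. All degrees are at most $s$, so the edges can be partitioned into $s$ matchings. Their average size lies between 3 and~4.

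Suppose that some size is not 3 or 4. Let $M$ be a largest and $M'$ a smallest matching. Then $|M|\ge4$, $|M'|\le3$, and $|M|-|M'|\ge2$. Some component of $M\cup M'$ is an alternating path with one more edge in $M$ than in $M'$. Exchanging the two matchings along this path decreases the sum of the distances of all sizes from $\{3,4\}$. After $O(n)$ such steps, each taking $O(n)$ time, all sizes are 3 or~4. By~\eqref{e_count}, exactly $c$ of them are~4. We use the matchings as the Fights of round~$j$. None of them repeats a school or a presented problem.
\end{proof}

\subsection{Simple solutions}

For a nonempty set $S$ of teams, let $I(S)=\bigcap_{t\in S}P(t)$. We call $S$ {\bf good} if $I(S)=\emptyset$. As observed by \citet{CCJKM}, K\H onig's theorem shows that a set of teams can share a room for all three rounds if and only if no problem lies in four of their portfolios. Thus a simple schedule exists if and only if there are $c$ disjoint good sets of four teams.

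For a set $X$ of three problems, define the {\bf weight} of a team by
\[
w_X(t)=\begin{cases}0&\text{if }P(t)=X,\\ 2&\text{if }P(t)\cap X=\emptyset,\\ 1&\text{otherwise,}\end{cases}
\]
and put $w_X(S)=\sum_{t\in S}w_X(t)$.

\begin{thm}\label{t_simple}
For any number $c$ of 4-rooms, a simple schedule exists if and only if
\begin{enumerate}\itemsep0pt
\item[(A)] every problem is avoided by at least $c$ teams, and
\item[(B)] $w_X(T)\ge 2c$ for every set $X$ of three problems.
\end{enumerate}
If it exists, it can be found in $O((c+1)n)$ time.
\end{thm}

A triple that violates (B) is the portfolio of more than $n-2c\ge n/2$ teams, so at most one triple has to be tested. In Table~\ref{tab_example}, the triple $\{1,2,3\}$ has total weight $5<6$. We will derive Theorem~\ref{t_simple} from the following statement, in which there are no rooms and \eqref{e_count} is not assumed.

\begin{thm}\label{t_partition}
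Let $c\ge1$ and let $T$ be a set of $n\ge4c-2$ teams. Then $T$ can be partitioned into $c$ good sets if and only if (A) and (B) hold, and such a partition can be found in $O(cn)$ time. For every $c\ge2$, the equivalence fails for $n=4c-3$.
\end{thm}

A set $U$ of at least six teams is {\bf special} with center $X$ if it contains three teams $u_x$, $x\in X$, with $P(u_x)\cap X=\{x\}$, and all its other teams have portfolio $X$. In this case $w_X(U)=3$, and $X$ is the only portfolio that occurs more than once in~$U$.

\begin{thm}[{\citealp[Theorem~2.4 and Claim~4.3]{Keszegh}}]\label{t_keszegh}
A set $U$ of at least six teams can be partitioned into two good sets if and only if every problem is avoided by at least two teams of $U$ and $U$ is not special. Such a partition can be found in $O(|U|)$ time.
\end{thm}

The {\bf defect} of a collection of disjoint nonempty sets of teams is the sum of $|I(Q)|$ over its members~$Q$. We need a version of Theorem~\ref{t_keszegh} that lowers the defect even when it cannot make it zero.

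\begin{lem}\label{l_two}
Let $Q,Q'$ be disjoint nonempty sets of teams such that $U=Q\cup Q'$ has at least six teams and is not special. Suppose that some $a\in I(Q)$ is avoided by at least two teams of~$Q'$. Then one can find, in $O(|U|)$ time, a partition of $U$ into two nonempty sets with smaller defect than $\{Q,Q'\}$.
\end{lem}

\begin{proof}
Let $\alpha(p)$ be the number of teams of $U$ that avoid $p$. In every partition of $U$ into two nonempty sets, a problem with $\alpha(p)\le1$ contributes exactly $2-\alpha(p)$ to the defect. In $\{Q,Q'\}$, the problem $a$ contributes 1 although $\alpha(a)\ge2$. So it is enough to find a partition in which every problem with $\alpha(p)\ge2$ is avoided in both parts.

Replace every occurrence of a problem with $\alpha(p)\le1$ by a new problem, using a different one each time. Now every problem is avoided by at least two teams of~$U$. If nothing was replaced, then $U$ is not special by assumption. Otherwise all teams but at most one own a problem that nobody else has. Then no two portfolios are equal, and again $U$ is not special. Theorem~\ref{t_keszegh}, applied to the modified portfolios, gives the required partition.
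\end{proof}

Every nonempty set $S$ has a subset $S_0$ of at most four teams with $I(S_0)=I(S)$ (compare \citealp[Observation~4.1]{Keszegh}). Indeed, take any $t\in S$ and, for each problem in $P(t)\setminus I(S)$, one team of $S$ that avoids it. We call $S_0$ a {\bf witness set} of~$S$.

A partition is {\bf balanced} if all its classes have at least four teams or all have at most four. Any partition can be balanced in $O(n)$ time without increasing its defect. To do so, fix a witness set in each class. While one class has at least five teams and another has at most three, move a team outside the witness set from the former to the latter.

\begin{proof}[Proof of Theorem~\ref{t_partition}]
Condition (A) is necessary because each good set contains a team avoiding any given problem. If $S$ is nonempty and $w_X(S)\le1$, then at most one portfolio in $S$ differs from $X$, and that portfolio meets $X$. Such a set is not good, so (B) is necessary too.

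Now assume (A) and (B). Given a balanced partition of $T$ into $c$ nonempty classes with positive defect, we will find a partition into $c$ nonempty classes with smaller defect. Any two classes of the given partition together have at least six teams. This is clear if all classes have at least four teams, and otherwise the two classes have at least $n-4(c-2)\ge6$ teams.

Choose a class $Q$ and a problem $a\in I(Q)$. By (A), the other $c-1$ classes contain at least $c$ teams that avoid $a$, so some class $Q'$ contains two of them. If $U=Q\cup Q'$ is not special, then Lemma~\ref{l_two} lowers the defect.

Suppose then that $U$ is special, with center $X$ and exceptional teams $u_x$, $x\in X$. By (B), the remaining $c-2$ classes have total weight at least $2c-3$. Hence one of them, say $W$, has $w_X(W)\ge3$. We distinguish two cases.

\emph{Case 1: some $x\in X$ is avoided by two teams of $W$.} Let $Q_1$ consist of $u_x$ and $\lfloor|U|/2\rfloor-1\ge2$ teams of $U$ with portfolio $X$, and let $Q_2=U\setminus Q_1$. The set $Q_2$ contains the other two exceptional teams and at least one team with portfolio $X$. Thus $I(Q_1)=\{x\}$ and $I(Q_2)=\emptyset$, and replacing $Q,Q'$ by $Q_1,Q_2$ does not increase the defect.

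Since $|Q_1|\ge\min\{|Q|,|Q'|\}$, the set $Q_1\cup W$ has at least six teams. The portfolio $X$ occurs at least twice in it, so it could only be special with center $X$. But $w_X(Q_1\cup W)\ge1+3=4$, so it is not special. Lemma~\ref{l_two}, applied to $Q_1$, $W$, and $x$, lowers the defect.

\emph{Case 2: every $x\in X$ is avoided by at most one team of $W$.} The sets $X\setminus P(t)$, $t\in W$, are then pairwise disjoint. None of them equals $X$, as otherwise $w_X(W)=2$. So at least three of them are nonempty, and these must be the three singletons. For $x\in X$, let $v_x\in W$ be the team that avoids $x$.

The set $U$ contains at least three teams with portfolio $X$. For each $x\in X$, form a class from $u_x$, $v_x$, and one of these teams, using a different one for each $x$. This class is good, because $X\cap P(u_x)=\{x\}$ and $x\notin P(v_x)$. Distribute the other teams of $U\cup W$ arbitrarily among the three new classes. Replacing $Q,Q',W$ by these classes lowers the defect.

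An arbitrary initial partition has defect at most $3c$. Each improvement, together with the rebalancing before it, takes $O(n)$ time. So we reach defect zero in $O(cn)$ time. On an arbitrary input, the procedure can get stuck only if $Q'$ or $W$ does not exist, and then $a$ violates (A) or $X$ violates (B).

For the last assertion, let $c\ge2$ and let $Y$ be a set of four problems. Take $c-1$ teams for each of the four triples in $Y$, and one team $b$ whose portfolio is disjoint from $Y$. (For $c=2$ this example is due to Keszegh.) There are $4c-3$ teams. A problem in $Y$ is avoided by $c$ teams, and any other problem by at least $4c-4\ge c$ teams. If $X\subset Y$, then $w_X(T)=3c-1\ge2c$. Any other triple $X$ is the portfolio of at most one team, so $w_X(T)\ge4c-4\ge2c$. Thus (A) and (B) hold. However, a good set containing $b$ has at least two teams, and every other good set has at least four. A partition into $c$ good sets would therefore need $4c-2$ teams.
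\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_simple}]
For $c=0$ both conditions are void, and any division into 3-rooms works. Let $c\ge1$. If there are $c$ disjoint good sets of four teams, then adding all other teams to one of them gives a partition into $c$ good sets. So (A) and (B) hold.

Conversely, assume (A) and (B). By~\eqref{e_count}, Theorem~\ref{t_partition} applies. Balance the resulting partition. As $n\ge4c$, every class now has at least four teams. In each class, extend a witness set to exactly four teams and assign them to a 4-room. Fill the 3-rooms with the remaining teams. Choosing the problems for the three rounds takes constant time per room.
\end{proof}

\section{An integer program of constant dimension for fair schedules}\label{s_ILP}

\begin{thm}\label{t_fair}
For each of the three notions weakly fair, fair, and strongly fair, there is a deterministic algorithm that finds such a schedule, or reports that none exists, in $O(n^2)$ time. The same holds if the schedule must also be non-cooperative or order fair, or both. The numbers of problems, schools, 3-rooms, and 4-rooms are part of the input.
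\end{thm}

Fix one of the three notions. If non-cooperativity is not required, we put each team in a school of its own. We may thus always require it, and we call a schedule {\bf valid} if it is non-cooperative and has the chosen degree of fairness.

It is convenient to treat problems and schools alike and to call both {\bf labels}. Let $\pi_0(t)$ be the school of $t$, and let $L(t)=P(t)\cup\{\pi_0(t)\}$. The degree $d(x)$ of a label $x$ is the number of teams $t$ with $x\in L(t)$. A label is {\bf private} if its degree is 1 and {\bf shared} if its degree is at least~2.

An instance with boundedly many shared labels can be solved by a small integer program (Section~\ref{s_small}). The main work is to reduce every instance to one of this kind. We show that an instance with many shared labels contains a structure that we call a ladder, and that a ladder allows us to make some labels of one team private without changing the answer.

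\subsection{Ladders}

Number the labels $1,2,\dots$ so that $d(1)\ge d(2)\ge\cdots$. The constants in the next definition are chosen for the counting argument in Lemma~\ref{l_reduce}.

\begin{df}\label{d_ladder}
A {\bf ladder} consists of shared labels $g_0<g_1<\dots<g_{254}$ and a set $K\subseteq[g_0]$ such that, for every $j\in[254]$, the set
\[
F_j=\{t\in T:\ L(t)\cap[g_{j-1}]=K\ \text{ and }\ L(t)\cap[g_j]\ne K\}
\]
has at least $512\,d(g_j)$ teams.
\end{df}

In words, a team of $F_j$ has all labels of $K$, and its smallest label outside $K$ lies in the interval $(g_{j-1},g_j]$.

Define $h_0=0$ and $h_{a+1}=h_a+2^{h_a+11}$ for $a\ge0$. The following lemma is an ordered form of the sunflower lemma.

\begin{lem}\label{l_sunflower}
There is an integer $A$ with the following property. For any sets $K_0,\dots,K_A$ with $K_a\subseteq[h_a]$ and $|K_a|\le3$, there are indices $0\le a_0<a_1<\dots<a_{254}\le A$ and a set $K$ such that
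\begin{equation}\label{e_sunflower}
K_{a_j}\cap[h_{a_{j-1}+1}]=K\qquad\text{for every }j\in[254].
\end{equation}
\end{lem}

\begin{proof}
Suppose not. The finite sequences $K_0,\dots,K_a$ that satisfy the hypotheses but have no such indices then form an infinite tree under extension. This tree is finitely branching, because $K_a\subseteq[h_a]$. By K\H onig's infinity lemma \citep[Section~8.1]{Diestel}, there is an infinite sequence $K_0,K_1,\dots$ without such indices.

Let $K$ be maximal under inclusion among the sets contained in infinitely many $K_a$. It exists because $\emptyset$ is such a set and all such sets have at most three elements. By maximality, each $x\notin K$ belongs to only finitely many of the sets $K_a$ that contain $K$. Consequently, whenever $K\subseteq[h]$, there are arbitrarily large $a$ with $K_a\cap[h]=K$. Choose $a_0$ with $K\subseteq[h_{a_0}]$, and then choose $a_1<\dots<a_{254}$ above $a_0$, one at a time, to satisfy~\eqref{e_sunflower}. This is a contradiction.
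\end{proof}

Fix the least such $A$, which can be determined by a finite search, and put $N=h_{A+1}$. This is an absolute constant.

\begin{lem}\label{l_ladder}
Every instance with at least $N$ shared labels has a ladder, and one can be found in $O(n)$ time.
\end{lem}

\begin{proof}
The labels $1,\dots,N$ are shared. Let $0\le a\le A$. The interval $(h_a,h_{a+1}]$ contains $2^{h_a+11}$ labels, each of degree at least $d(h_{a+1})$. A team has four labels, so at least $2^{h_a+9}d(h_{a+1})$ teams have a label in this interval. Classify these teams by the set $L(t)\cap[h_a]$. There are at most $2^{h_a}$ classes, so some class $E_a$ has at least $512\,d(h_{a+1})$ teams. Let $K_a$ be the value of $L(t)\cap[h_a]$ on $E_a$. Then $|K_a|\le3$, because the teams of $E_a$ also have a label larger than $h_a$.

Apply Lemma~\ref{l_sunflower} and put $g_j=h_{a_j+1}$ for $0\le j\le254$. By~\eqref{e_sunflower} we have $K\subseteq[g_0]$. Let $j\in[254]$ and $t\in E_{a_j}$. Since $g_{j-1}\le h_{a_j}$,
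\[
L(t)\cap[g_{j-1}]=K_{a_j}\cap[g_{j-1}]=K.
\]
Moreover, $t$ has a label in $(h_{a_j},g_j]$, and this label is not in $K$. Hence $E_{a_j}\subseteq F_j$, and so $|F_j|\ge512\,d(g_j)$.

The labels can be ordered by counting sort, and the sets $K_a$ can be found in a constant number of passes over the teams. The search for the indices $a_j$ takes constant time.
\end{proof}

\subsection{Making labels private}

Fix an assignment $\varphi=(\varphi_1,\varphi_2,\varphi_3)$ of rooms that respects their sizes. Two different teams are {\bf close} if they share a Fight or if some third team shares a Fight with each of them. A team meets at most 9 others, and each of those meets at most 6 teams in its other two Fights. So every team is close to at most $9+9\cdot6=63$ teams.

Suppose that the maps $\pi_j$ satisfy Definition~\ref{d_feasible}(i). The schedule is valid exactly if the following inequalities hold for all teams $t\ne t'$.
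\begin{itemize}\itemsep0pt
\item If $t$ and $t'$ share a room in round $j$, then $\pi_0(t)\ne\pi_0(t')$ and $\pi_j(t)\ne\pi_j(t')$.
\item If they share a room in a round $j$ that has to be fair, then $\pi_j(t)\ne\pi_i(t')$ for all $i\in[3]$.
\item In the case of strong fairness, $\pi_i(t)\ne\pi_j(t')$ whenever $i\ne j$ are rounds and some team, possibly $t$ or $t'$, is in the room of $t$ in round $i$ and in the room of $t'$ in round $j$.
\end{itemize}

We regard $\varphi$ as a system of $n$ {\bf seats}, each of which has a room for every round and four {\bf cells}. The team $t$ that occupies a seat writes $\pi_0(t),\dots,\pi_3(t)$ in its cells. Two seats are close if their occupants are. The list above has the following form.

\begin{obs}\label{o_local}
A schedule satisfying (i) and (iii) of Definition~\ref{d_feasible} is valid if and only if certain pairs of cells hold different labels. These pairs depend only on the seats and not on who occupies them. The two cells of each pair belong to close seats.
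\end{obs}

\begin{lem}\label{l_reduce}
Let $J$ be an instance with a ladder. Let $t^*\in F_{254}$ and $Y=L(t^*)\setminus K$. Form an instance $J'$ by replacing, for the team $t^*$ only, each label in $Y$ by a new private label of the same kind (problem or school). Then $J$ has a valid schedule if and only if $J'$ has one. A valid schedule of $J'$ can be converted into one of $J$ in $O(n)$ time.
\end{lem}

\begin{proof}
Replacing the content of a cell by a label that occurs nowhere else cannot violate an inequality. So a valid schedule of $J$ gives a valid schedule of $J'$.

Conversely, take a valid schedule of $J'$ and write the labels of $Y$ back into the corresponding cells of $t^*$. This may violate some inequalities. We will repair them by letting $t^*$ change seats with another team. All degrees and label sets below refer to $J$.

Let $Z$ be the set of labels outside $K$ that belong to teams close to $t^*$. Then $|Z|\le4\cdot63=252$. Hence there is a $j\in[253]$ such that $Z$ does not meet the interval $(g_{j-1},g_j]$. We claim that some team $t'\in F_j$ has both of the following properties:
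\begin{enumerate}[(a)]\itemsep0pt
\item $L(t')\cap Z=\emptyset$;
\item $t'$ is neither equal nor close to a team that has a label in $Y$.
\end{enumerate}
The labels outside $K$ of a team in $F_j$ are larger than $g_{j-1}$. By the choice of $j$, those that lie in $Z$ are larger than $g_j$, so their degrees are at most $d(g_j)$. Thus at most $252\,d(g_j)$ teams of $F_j$ violate~(a). Since $t^*\in F_{254}$, all labels in $Y$ are larger than $g_{253}\ge g_j$. So at most $4\,d(g_j)$ teams have a label in $Y$, and at most $64\cdot4\,d(g_j)=256\,d(g_j)$ teams violate~(b). As $252+256<512$, the claim follows. Because $Y\ne\emptyset$, property~(b) also shows that $t'$ is neither equal nor close to~$t^*$.

Both $L(t^*)$ and $L(t')$ contain $K$, and each consists of one school and three problems. So there is a bijection $\sigma:L(t^*)\to L(t')$ that fixes $K$ pointwise and maps school to school. Let the two teams exchange their seats. In the former seat of $t^*$, replace each label $x$ by $\sigma(x)$. In the former seat of $t'$, replace each label $x$ by $\sigma^{-1}(x)$. Every team still presents exactly its portfolio.

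Call a cell \emph{changed} if it lies in one of these two seats and holds a label outside $K$. All other cells have the same content as in the valid schedule of $J'$. By Observation~\ref{o_local}, it is enough to compare each changed cell with the cells of close seats. The two exchanged seats are not close, so every seat close to one of them has kept its occupant.

A changed cell in the former seat of $t^*$ holds a label of $L(t')\setminus K$. By~(a), this label is outside $K\cup Z$, whereas all labels in close seats belong to $K\cup Z$. A changed cell in the former seat of $t'$ holds a label of $Y$. By~(b), this label occurs in no close seat. Hence the new schedule is valid for $J$. The team $t'$ can be found in linear time by marking all teams that violate (a) or~(b).
\end{proof}

\subsection{The integer program}\label{s_small}

\begin{lem}\label{l_small}
For an instance with fewer than $N$ shared labels, one can find a valid schedule, or decide that none exists, in $O(n)$ time.
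\end{lem}

\begin{proof}
Let $H$ be the set of shared labels. The {\bf type} of a team $t$ is $L(t)\cap H$, and $n_\tau$ denotes the number of teams of type $\tau\subseteq H$. A private label occupies a single cell of a schedule, so it never causes a violation. We write $*$ for every private label.

A {\bf card} is a vector $\gamma=(\gamma_0,\gamma_1,\gamma_2,\gamma_3)$ in which $\gamma_0$ is a shared school or $*$, the other entries are shared problems or $*$, and no shared label is repeated. Its type is the set of shared labels in it. A card describes the cells of one seat. A team can realize every card of its own type by writing its private labels in place of the stars.

For $j\in[3]$, a {\bf $j$-pattern} is a sequence $f$ of $|f|\in\{3,4\}$ cards such that any two cards $\gamma,\gamma'$ in different positions satisfy the following conditions:
\begin{itemize}\itemsep0pt
\item $\gamma_0=*$ or $\gamma_0\ne\gamma'_0$;
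\item $\gamma_j=*$ or $\gamma_j\ne\gamma'_j$;
\item if round $j$ has to be fair, then $\gamma_j=*$ or $\gamma_j\notin\{\gamma'_1,\gamma'_2,\gamma'_3\}$.
\end{itemize}
Such a pattern describes one Fight of round $j$. It \emph{presents} the shared problems that occur as entry $j$ of its cards.

A {\bf route} is a triple $r=(r_1,r_2,r_3)$, where each $r_j=(f_j,i_j)$ consists of a $j$-pattern $f_j$ and a position $i_j$ in it, and the three positions carry the same card. The type of the route is the type of this card. In the case of strong fairness we also require that $f_1,f_2,f_3$ present pairwise disjoint sets of shared problems.

We use a nonnegative integer variable $x_r$ for each route $r$, and a nonnegative integer variable $y_{jf}$ for each round $j$ and $j$-pattern $f$. The constraints are
\begin{align}
\sum_{r\text{ of type }\tau}x_r&=n_\tau &&\text{for each }\tau\subseteq H,\label{e_type}\\
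\sum_{r:\ r_j=(f,i)}x_r&=y_{jf} &&\text{for each round $j$, $j$-pattern $f$, and $i\in[|f|]$},\label{e_pos}\\
\sum_{f:\ |f|=3}y_{jf}=s-c,\qquad \sum_{f:\ |f|=4}y_{jf}&=c &&\text{for each round }j.\label{e_rooms}
\end{align}

Given a valid schedule, list the teams of each Fight in any order. Each Fight then has a pattern and each team has a route. Counting them gives a solution of \eqref{e_type}--\eqref{e_rooms}.

Conversely, take a solution. By~\eqref{e_type}, we can give every team a route of its type so that route $r$ is used $x_r$ times. Each team realizes the card of its route, which defines $\pi_1,\pi_2,\pi_3$. Fix a round $j$ and group the teams by the value of $r_j$. By~\eqref{e_pos}, the groups that belong to the positions of a pattern $f$ all have size $y_{jf}$. Taking one team from each of these groups at a time, we form $y_{jf}$ Fights with pattern $f$. Every team joins exactly one Fight of round $j$, and by~\eqref{e_rooms} the Fights fit the rooms. The conditions on patterns give feasibility, non-cooperativity, and fairness of the required rounds. The condition on routes gives strong fairness where it is required. So the schedule is valid.

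The numbers of variables and constraints are bounded in terms of $N$, and all numbers in the program have $O(\log n)$ bits. An integer program with a fixed number of variables can be solved in time polynomial in its encoding length \citep{Lenstra}, which here is polynomial in $\log n$. Counting the types and assembling the schedule take $O(n)$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_fair}]
As long as there are at least $N$ shared labels, renumber the labels by degree, find a ladder by Lemma~\ref{l_ladder}, and pass to the instance $J'$ of Lemma~\ref{l_reduce}. Labels whose degree drops to zero are discarded. The set $Y$ contains a label in $(g_{253},g_{254}]$, and this label is shared. Hence each step decreases the sum of the degrees of the shared labels. This sum is initially at most $4n$, so there are at most $4n$ steps, each taking $O(n)$ time.

Solve the final instance by Lemma~\ref{l_small}. By Lemma~\ref{l_reduce}, it has a valid schedule if and only if the original instance has one. If it does, we convert the schedule back through the steps in reverse order, in $O(n)$ time per step. Finally we make it order fair, as explained in Section~\ref{s_notation}. The total time is $O(n^2)$.
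\end{proof}

\section{Conclusion}\label{s_conclusion}

For three rounds and any mixture of 3-rooms and 4-rooms, the existence of feasible, non-cooperative, and simple schedules is decided by counting conditions, and the schedules are easy to construct. The three fairness notions turn out to be solvable in polynomial time.

The last result classifies the complexity of these problems, but it does not replace the integer programs of \citet{CCJKM} in practice, because the constant $N$ is enormous. It would be useful to have a polynomial algorithm with moderate constants. The request of those authors for an easily checked combinatorial certificate that no fair schedule exists also remains open.

Two extensions seem natural. One is to find the analogue of Theorem~\ref{t_partition} for portfolios of more than three problems. The other is to add the requirement, suggested by the German rules, that no two teams meet twice. The exchange in Lemma~\ref{l_reduce} preserves this property, since it leaves the seats as they are, but the program of Section~\ref{s_small} does not express it.

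\end{document}
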